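# On the Sensitivity and Worst-Case Clipping Error of the Sample Variance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the release of the variance of bounded samples under user-level differential privacy, when users contribute unequal numbers of samples. Rameshwar and Tandon determined the exact sensitivity of the variance and the exact worst-case bias caused by clipping user contributions arbitrarily. We derive both results from one short counting lemma. The derivation needs no distinction by parity or by the fraction of samples affected, and it shows that the two quantities are values of the same function. We also correct the published statement of the bias formula, in which two ranges of the parameters are interchanged, and recover the guarantee of the suppression algorithm built on these formulas.

## I. Introduction

Differential privacy (DP) [1] limits what a published statistic can reveal about one record of a dataset. Its user-level form [2], [3] protects all the records of a user at once. A common way to achieve it is to discard, or "clip", some samples, and to add Laplace noise to a statistic of those that remain. The error then has two sources: the noise, whose scale is set by the sensitivity of the statistic, and the bias due to clipping.

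Rameshwar and Tandon [4] computed both quantities exactly for the sample variance. They used the formulas in an algorithm that lowers the privacy loss of releasing statistics of many disjoint subsets of a dataset, without raising the worst error. The two formulas, [4, Prop. III.1] and [4, Thm. IV.2], are the main mathematical results of that work and are the subject of this paper.

The two results can be put into one sentence. *Given $n$ samples in $[0,U]$, the largest change in their variance that can result from replacing $k$ specified samples, or from deleting $k<n$ specified samples, is*

$$
\frac{U^2}{n^2}\max_{a\in\{0,1,\ldots,k\}} a(n-a).
$$

### A. Comparison with related work and contributions

The proof of the sensitivity formula in [4] uses conditional variance decompositions, in two lemmas, to identify an extremal pair of datasets. It then treats three cases, one by the Bhatia–Davis inequality [5] and one by a separate optimization for odd $n$. The bias formula takes a further case division, two more lemmas, and a second use of the sensitivity argument. The authors observe that the two analyses are related, and suggest looking for a unified derivation that would cover other statistics.

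We know of no other proof of these formulas. The sensitivity for a single replaced sample is due to D'Orazio, Honaker, and King [6, Lemma A.2]; see also the direct calculation in [7, App. C]. For general $k$, the bound $kU^2/n$ appears in [8, Lemma 5.3] for replacement, and follows from [9, Cor. 2] for both replacement and deletion. That bound is not tight.

Our tools are standard. The expression of the variance through pairwise differences is classical (see, e.g., [10]), and was used for privacy by Cummings and Durfee [11] and Durfee [8, App. C]. Cancelling the pairs that avoid a changed sample is the usual way to bound the sensitivity of a statistic of this form. It is familiar from the maximum cut problem [12] that a sum of squared differences counts cut edges at a two-valued vector. The reduction to the values $0$ and $U$, and the extremal datasets, already occur in [4].

Our contributions are as follows:

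1. We bound the total contribution of the pairs that meet a given set of samples, sharply, by a direct count (Lemma III.1).
2. We deduce the exact sensitivity (Proposition III.1) and the exact worst-case bias (Theorem IV.1) from this lemma, for all parameter values. In each case, the change in variance is a difference of two numbers lying in the same interval. No extremal dataset has to be characterized, and no external inequality is used.
3. We point out that the ranges in the displayed statement of [4, Thm. IV.2] are interchanged. The formula proved here is the one reached at the end of the proof in [4, App. E].

### B. Organization of material

Section II fixes the setting. Section III states the sensitivity formula and the counting lemma, and Section IV states the worst-case clipping errors. Section V applies these results to the algorithm of [4], and Section VI concludes. The complete proofs of the two variance formulas are in Appendices A–C.

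## II. Preliminaries

### A. Notation

We write $[n]=\{1,\ldots,n\}$ and $[a:b]=\{a,\ldots,b\}$. For $x\in\mathbb{R}^n$ and $B\subseteq[n]$, we write $x_B$ for the restriction of $x$ to $B$, and $B^c$ for $[n]\setminus B$. The symbol $\mathrm{Lap}(b)$ denotes a centred Laplace variable of scale $b$, so that $\mathbb{E}|\mathrm{Lap}(b)|=b$; we set $\mathrm{Lap}(0)=0$.

For integers $0\le k\le n$, define

$$
c(n,k):=\max_{a\in[0:k]}a(n-a).
$$

This is non-decreasing in $k$. Since $t(n-t)$ increases on $[0,n/2]$ and is symmetric about $n/2$,

$$
c(n,k)=\begin{cases}
k(n-k), & n>2k,\\
n^2/4, & n\le 2k,\ n\text{ even},\\
(n^2-1)/4, & n\le 2k,\ n\text{ odd}.
\end{cases}\tag{1}
$$

We use (1) only to display the results in the form given in [4].

### B. Problem Formulation

There are $L$ users, and user $\ell$ contributes $m_\ell$ samples from $[0,U]$. The numbers $m_\ell$ and $U>0$ are public. Put $n=\sum_\ell m_\ell\ge1$ and $m^\star=\max_\ell m_\ell$. A dataset is a vector $x\in[0,U]^n$, in which user $\ell$ owns a fixed set $I_\ell$ of $m_\ell$ coordinates. Its mean and variance are

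$$
\mu(x)=\frac1n\sum_{i=1}^n x_i,\qquad \mathsf{Var}(x)=\frac1n\sum_{i=1}^n\big(x_i-\mu(x)\big)^2 .
$$

The same definitions apply to vectors of any positive length. Expanding the squares gives

$$
n^2\,\mathsf{Var}(x)=n\sum_i x_i^2-\Big(\sum_i x_i\Big)^2=\sum_{i<j}(x_i-x_j)^2. \tag{2}
$$

### C. User-Level Differential Privacy

Two datasets are *neighbours* if they agree outside the coordinates of one user.

**Definition II.1.** A mechanism $M$ is *user-level $\epsilon$-DP* if $\Pr[M(x)\in Y]\le e^\epsilon\Pr[M(y)\in Y]$ for all neighbours $x,y$ and all measurable sets $Y$.

**Definition II.2.** The *sensitivity* $\Delta_\theta$ of a real-valued statistic $\theta$ is the maximum of $|\theta(x)-\theta(y)|$ over neighbours $x,y$.

We recall from [1] that $\theta(x)+\mathrm{Lap}(\Delta_\theta/\epsilon)$ is user-level $\epsilon$-DP, and that privacy losses add when mechanisms with independent noise are released together. Neither fact is needed for the variance formulas.

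## III. Mechanisms and Their Sensitivities

We consider the two mechanisms of [4].

### A. Baseline

This mechanism releases $\mu(x)+\mathrm{Lap}(2\Delta_\mu/\epsilon)$ and $\mathsf{Var}(x)+\mathrm{Lap}(2\Delta_{\mathsf{Var}}/\epsilon)$, with independent noise. One user can move the sum of the samples by at most $Um^\star$, and this is attained, so $\Delta_\mu=Um^\star/n$. The next proposition gives the sensitivity of the variance.

**Proposition III.1** ([4, Prop. III.1]). *For all $m_1,\ldots,m_L$,*

$$
\Delta_{\mathsf{Var}}=\frac{U^2c(n,m^\star)}{n^2}=\begin{cases}
\dfrac{U^2m^\star(n-m^\star)}{n^2}, & n>2m^\star,\\[2mm]
\dfrac{U^2}{4}, & n\le 2m^\star,\ n\text{ even},\\[2mm]
\dfrac{U^2}{4}\Big(1-\dfrac1{n^2}\Big), & n\le 2m^\star,\ n\text{ odd}.
\end{cases}
$$

When every user has one sample, this is the value $U^2(L-1)/L^2$ of [6].

The proof rests on one lemma. For $B\subseteq[n]$ with $|B|=k$, let

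$$
Q_B(x):=\sum_{\substack{i<j\\ \{i,j\}\cap B\ne\emptyset}}(x_i-x_j)^2
$$

be the part of the sum in (2) that comes from pairs meeting $B$. The other pairs lie inside $B^c$. Applying (2) to $x_{B^c}$ therefore gives

$$
n^2\,\mathsf{Var}(x)=Q_B(x)+(n-k)^2\,\mathsf{Var}(x_{B^c}), \tag{3}
$$

where the last term is read as zero if $k=n$.

**Lemma III.1.** *Let $B\subseteq[n]$ have size $k$. For every $x\in[0,U]^n$,*

$$
0\le Q_B(x)\le U^2c(n,k).
$$

*The upper bound is attained at a vector $x^B\in[0,U]^n$ that vanishes outside $B$.*

The lemma is proved in Appendix A, and Proposition III.1 is deduced from it in Appendix B.

### B. Clip

Fix arbitrary integers $\Gamma_\ell\in[0:m_\ell]$, and retain only the first $\Gamma_\ell$ samples of each user $\ell$. Put $r=\sum_\ell\Gamma_\ell$ and $\Gamma^\star=\max_\ell\Gamma_\ell$. As in [4], we assume $r\ge1$.

Let $\mu_{\rm clip}(x)$ and $\mathsf{Var}_{\rm clip}(x)$ be the mean and variance of the $r$ retained samples. The Clip mechanism runs Baseline on these samples. They form a dataset with contribution counts $\Gamma_\ell$, so Section III-A gives

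$$
\Delta_{\mu_{\rm clip}}=\frac{U\Gamma^\star}{r},\qquad \Delta_{\mathsf{Var}_{\rm clip}}=\frac{U^2c(r,\Gamma^\star)}{r^2}. \tag{4}
$$

The second equality is [4, Lemma III.3].

## IV. Worst-Case Errors Due to Clipping

The worst-case clipping errors are

$$
E_\mu:=\max_{x\in[0,U]^n}|\mu(x)-\mu_{\rm clip}(x)|,\qquad
E_{\mathsf{Var}}:=\max_{x\in[0,U]^n}|\mathsf{Var}(x)-\mathsf{Var}_{\rm clip}(x)|.
$$

For the mean, we have [4, Thm. IV.1], [13, Lemma V.1]

$$
E_\mu=U(n-r)/n. \tag{5}
$$

Indeed, if the set $B$ of discarded coordinates is non-empty, then $\mu(x)-\mu_{\rm clip}(x)=\frac{n-r}{n}\big(\mu(x_B)-\mu(x_{B^c})\big)$, and the two means on the right range independently over $[0,U]$.

For the variance, the answer involves the same function $c$ as the sensitivity.

**Theorem IV.1** ([4, Thm. IV.2], with the ranges corrected). *For every choice of the $\Gamma_\ell$ with $1\le r\le n$,*

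$$
E_{\mathsf{Var}}=\frac{U^2c(n,n-r)}{n^2}=\begin{cases}
\dfrac{U^2r(n-r)}{n^2}, & n<2r,\\[2mm]
\dfrac{U^2}{4}, & n\ge 2r,\ n\text{ even},\\[2mm]
\dfrac{U^2}{4}\Big(1-\dfrac1{n^2}\Big), & n\ge 2r,\ n\text{ odd}.
\end{cases}
$$

*In particular, $E_{\mathsf{Var}}=0$ when no sample is clipped.*

The proof is in Appendix C. We add two remarks.

*Remark 1 (the ranges).* The statement displayed in [4] assigns the first expression to $n>2r$ and the other two to $n\le2r$. In that form it is false. For $n=4$ and $r=1$ it gives $3U^2/16$, whereas the dataset $(0,0,U,U)$ has variance $U^2/4$ and clipped variance $0$. The last paragraph of [4, App. E] arrives at the ranges stated above, so Theorem IV.1 is the result intended there.

*Remark 2 (other statistics).* Let $\phi$ be a non-negative, even, convex function on $[-U,U]$ with $\phi(0)=0$. Appendices A–C apply unchanged to the statistic $n^{-2}\sum_{i<j}\phi(x_i-x_j)$, with $\phi(U)$ in place of $U^2$. Taking $\phi(t)=|t|$ gives the exact sensitivity and clipping error of Gini's mean difference, in this normalization.

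## V. The Error Metric and the Guarantee for Suppressing Contributions

For completeness, we derive the algorithmic guarantee of [4] from the formulas above. The dataset is now partitioned into non-empty subsets, called grids. User $\ell$ has a publicly known number $m_{g,\ell}$ of samples in grid $g$, of which $\Gamma_{g,\ell}$ are retained. Neighbours may differ in one user's samples in all the grids. The Clip mechanism is run independently in each grid.

### A. The Error Metric

The error $E_g$ of grid $g$ is defined in [4] as the sum of the two worst-case clipping errors and the expected magnitudes of the two noise terms. Let $n_g$, $r_g$, and $\Gamma_g^\star$ be the values of $n$, $r$, and $\Gamma^\star$ in that grid. By (4), (5), and Theorem IV.1,

$$
E_g=\frac{U(n_g-r_g)}{n_g}+\frac{U^2c(n_g,n_g-r_g)}{n_g^2}+\frac2\epsilon\left(\frac{U\Gamma_g^\star}{r_g}+\frac{U^2c(r_g,\Gamma_g^\star)}{r_g^2}\right). \tag{6}
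$$

### B. The Suppression Algorithm

Say that user $\ell$ *occupies* grid $g$ if $\Gamma_{g,\ell}>0$. The Clip-User algorithm of [4] starts from $\Gamma_{g,\ell}=m_{g,\ell}$ and records the initial error $E:=\max_gE_g$. It then repeats the following step.

Take a user $\ell$ who occupies the most grids. Among the grids that $\ell$ occupies and that would not be emptied, find one in which setting $\Gamma_{g,\ell}=0$ gives the smallest value of (6). Make this change if that value is at most $E$. Halt if the value is larger, or if there is no such grid.

Each change removes a positive entry of $\Gamma$, so the algorithm halts. Let $K$ be the largest number of grids that any user then occupies.

**Proposition V.1** ([4, Prop. V.1]). *With the final counts $\Gamma_{g,\ell}$, the joint release over all grids is user-level $K\epsilon$-DP, and $E_g\le E$ for every $g$.*

*Proof.* The inequalities $E_g\le E$ hold initially. Each step alters one grid, and does so only if the inequality for that grid is preserved.

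The final counts depend only on public quantities. Changing the samples of one user therefore affects the output distribution only in the grids that this user occupies. There are at most $K$ of these, each contributes privacy loss at most $\epsilon$, and the noise is independent across grids. ∎

## VI. Conclusion

We obtained the exact user-level sensitivity and the exact worst-case clipping error of the sample variance from one count of the pairs that meet a set of samples. The three cases in each formula of [4] arise only on evaluating the maximum of $a(n-a)$ over an integer interval. The argument also covers convex pairwise measures of spread. A natural next question is whether a similar count gives exact formulas for higher central moments.

## Appendix A. Proof of Lemma III.1

The function $Q_B$ is non-negative and convex, so it suffices to prove the upper bound at the vertices $x\in\{0,U\}^n$ of the cube. At a vertex, $Q_B(x)/U^2$ is the number of pairs that meet $B$ and have unequal entries.

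Let the two values occur $a$ and $k-a$ times in $B$, where $a\ge k-a$. Exactly $a(k-a)$ unequal pairs lie inside $B$. Each of the $n-k$ coordinates outside $B$ differs from at most $a$ coordinates in $B$. Hence

$$
Q_B(x)/U^2\le a(k-a)+a(n-k)=a(n-a)\le c(n,k).
$$

For equality, choose $a\in[0:k]$ with $a(n-a)=c(n,k)$. Let $x^B$ equal $U$ at $a$ coordinates of $B$, and $0$ everywhere else. It has $a(n-a)$ unequal pairs, and all of them meet $B$. ∎

## Appendix B. Proof of Proposition III.1

Suppose that $x$ and $y$ agree outside $B=I_\ell$. The last term of (3) is the same for both, so

$$
n^2\big(\mathsf{Var}(x)-\mathsf{Var}(y)\big)=Q_B(x)-Q_B(y).
$$

By Lemma III.1 and $m_\ell\le m^\star$, both terms on the right lie in $[0,U^2c(n,m^\star)]$. Their difference is thus at most $U^2c(n,m^\star)$ in absolute value. Equality holds when $m_\ell=m^\star$, $x=x^B$, and $y=0$. ∎

## Appendix C. Proof of Theorem IV.1

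Let $B$ be the set of discarded coordinates, and let $k=|B|=n-r$. Since $\mathsf{Var}_{\rm clip}(x)=\mathsf{Var}(x_{B^c})$, identity (3) gives

$$
n^2\big(\mathsf{Var}(x)-\mathsf{Var}_{\rm clip}(x)\big)=Q_B(x)-(n^2-r^2)\,\mathsf{Var}_{\rm clip}(x). \tag{7}
$$

Again, both terms on the right lie in $[0,U^2c(n,k)]$. For the first, this is Lemma III.1. For the second, the same lemma, applied to the $r$ retained samples and all their pairs, gives $0\le\mathsf{Var}_{\rm clip}(x)\le U^2c(r,r)/r^2\le U^2/4$. Moreover,

$$
\frac{n^2-r^2}{4}=\frac k2\Big(n-\frac k2\Big)\le\Big\lceil\frac k2\Big\rceil\Big(n-\Big\lceil\frac k2\Big\rceil\Big)\le c(n,k).
$$

The first inequality holds because $t(n-t)$ increases on $[0,n/2]$ and $\lceil k/2\rceil\le(k+1)/2\le n/2$. The second holds because $\lceil k/2\rceil\in[0:k]$.

Hence (7) is at most $U^2c(n,k)$ in absolute value. Equality holds at $x=x^B$, whose retained samples are all zero. ∎
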